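# How Many Metrics Must Agree? Sharp Limits of Adversarial Detection via Label Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-agreement detector classifies an embedding under several metrics and raises an alarm when the labels differ. We determine how much robustness this can provide. Consider two prototypes at distance $\Delta$, Gaussian noise with covariance eigenvalues $\sigma^2=\lambda_1\ge\lambda_2\ge\cdots$, and an attacker with an $\ell_2$ budget. The best detection radius achievable with $K$ metrics is
$$\min\Big\{\Delta,\ \sqrt{\Delta^2/4+\lambda_1+\dots+\lambda_K}\Big\}\pm O(\sigma),$$
in every dimension and for every $K$. The upper bound holds for all continuous label-symmetric heads, and explicit norms attain it. A single classifier already achieves $\Delta/2-O(\sigma)$, so each additional metric buys the energy of one principal component of the noise. For isotropic noise we also find the sharp law for Mahalanobis metrics, which has a phase transition at $K=(\Delta/\sigma)^{2+o(1)}$. Finally, one perturbation of size $\Delta/2+O(\sigma\log^{3/2}d)$ defeats all $\ell_p$, top-$k$ and other coordinate-symmetric norms at once.

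## 1. Introduction

Small perturbations can change the predictions of a neural network (Szegedy et al., 2014), and many deployed systems would rather reject such inputs than misclassify them. Rejection has a precise potential benefit. Detection at radius $\epsilon$ is equivalent, up to computation, to classification at radius $\epsilon/2$ (Tramèr, 2022). An ideal detector therefore doubles the robust radius.

*Label agreement* is an attractive way to seek this benefit, because it needs no adversarial data. KoALA (Li & Shoukry, 2025) compares two nearest-prototype classifiers, one based on KL divergence and one on an $L_0$-type count. Its motivation is a dilemma for an attacker with limited energy: a dense perturbation should disturb one metric and a sparse perturbation the other. The accompanying theorem states a sufficient condition under which the two cannot be fooled together.

A sufficient condition leaves the design questions open. Does agreement protect a larger radius than one good classifier? Which metrics should be combined, and how many are needed?

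We answer these questions for two classes with Gaussian noise. The table gives the number of metrics needed to raise the radius from $\Delta/2$ to $(1+s)\Delta/2$. Here $s\in(0,1)$ is fixed, the noise is $N(0,\sigma^2I_d)$, $\Delta/\sigma\to\infty$, and $d>K$ in the first two rows.

| Metrics allowed | Necessary and sufficient $K$ |
|---|---|
| All norms, or all continuous symmetric heads | $(2s+s^2+o(1))\,\Delta^2/(4\sigma^2)$ |
| Mahalanobis metrics | $(\Delta/\sigma)^{2/(1-s^2)+o(1)}$ |
| Coordinate-symmetric norms | No $K$ suffices, if $\Delta/\sigma\gg\log^{3/2}d$ |

Our contributions are as follows:

- We determine the optimal radius of $K$-fold agreement up to $O(\sigma)$, for every covariance, and construct optimal norms (Theorem 1).
- We prove the sharp law for Mahalanobis metrics, through a new extremal property of the cube among polytopes in Gaussian space (Theorem 2).
- We show that the attacker faces no dense–sparse dilemma. A single perturbation, chosen without knowing the metrics, defeats all coordinate-symmetric norms (Theorem 3).
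- We show that, in our noise model, any pairwise exclusion guarantee for KL–$L_0$ exceeds the radius of the Euclidean classifier by at most $O(\sigma)$ (Corollary 4).

## 2. Related Work

**Detectors based on agreement.** Feature squeezing (Xu et al., 2018) and KoALA flag inconsistent predictions. He et al. (2017) showed experimentally that combinations of weak defenses stay weak. Jonas & Evans (2020) certify given unanimous ensembles. Kariyappa & Qureshi (2019) and Adam & Speciel (2020) misalign the members' gradients, and our construction uses the simplex arrangement discussed in the latter. These works analyze or train particular ensembles. We optimize over all ensembles of a given size.

**Limits of robustness.** Isoperimetry bounds the robustness of a single classifier (Fawzi et al., 2018). Optimal robust classifiers for Gaussian mixtures are known (Dobriban et al., 2020), as are certificates for prototype classifiers with one metric (Saralajew et al., 2020; Voráček & Hein, 2022). For detectors, Tramèr's reduction places the optimal radius between about $\Delta/2$ and $\Delta$. We locate label agreement inside this interval.

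**Waists and Gaussian polytopes.** Reaching $K$ decision boundaries at once calls for the waist inequality of Gromov (2003). Akopyan & Karasev (2018) proved one version for anisotropic Gaussians and another for the zero set of an odd map under radial measures. Proposition 5 is a second-moment combination of the two, and its topological step is theirs. For polytopes, Bellec (2019) bounds localized Gaussian widths up to constants, and Mourtada (2026) relates such widths to small-ball probabilities. Theorem 2 needs an exact exponent given only the polytope's Gaussian measure and number of facets. Proposition 7 supplies it. One of its steps projects a Gaussian point onto an intersection of slabs, as in Rothvoss (2017).

## 3. Methodology

### 3.1 Agreement Detectors and Their Radius

Put the origin at the midpoint of the prototypes, so that they are $\pm\mu\in\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm and $a=|\mu|=\Delta/2$. A clean embedding of class $y\in\{\pm1\}$ is $y\mu+\xi$. We decompose points as $x=te+u$, where $e=\mu/a$ and $u\perp e$, and write $\xi=\xi_te+\xi_u$.

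A *head* is a function $M:\mathbb R^d\to\mathbb R$ whose sign is its prediction. A score $D$, such as a norm, gives the nearest-prototype head
$$M(x)=D(x+\mu)-D(x-\mu).$$
For heads $M_1,\dots,M_K$, define
$$A_y=\{x: yM_k(x)>0\text{ for all }k\},\qquad F_y=\{x: yM_k(x)\le0\text{ for all }k\}.$$
The detector accepts label $y$ on $A_y$. An attack on class $y$ succeeds if it reaches $F_y$.

Fix $\alpha\in(0,1/4]$ and let $z=\sqrt{2\log(2/\alpha)}>2$. The **detection radius** $R$ is the supremum of all $\epsilon\ge0$ such that, for both $y$,
$$\mathbb P\big(y\mu+\xi\in A_y\ \text{ and }\ \operatorname{dist}(y\mu+\xi,F_y)>\epsilon\big)\ge1-\alpha .$$
We set $R=0$ if there is no such $\epsilon$.

**Ties.** Ties count for the attacker, as they do in the proof of Li & Shoukry. If ties are instead broken toward a fixed class, $F_y$ is exactly the set of undetected errors for the other class. For strictly convex norms the tie rule does not affect our upper bounds, since an arbitrarily small step along $-y\mu$ from a point of $F_y$ makes every head strictly wrong.

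**Benchmarks.** Every detector has $R\le\Delta$, since $A_-\subset F_+$ and the clean points $\pm\mu+\xi$ are $\Delta$ apart. A single head has $R\le\Delta/2$, since $\xi$ always lies in $F_+\cup F_-$. Under Assumption A2 below, the Euclidean head has $R\ge\Delta/2-z\sigma$.

### 3.2 Theoretical Guarantees

We use two assumptions.

**A1** *Symmetric heads.* Each $M_k$ is continuous and odd. This holds for every continuous even score, and so for every norm and every continuous translation-invariant metric. The heads may depend on $\mu$ and on the noise law.

**A2** *Symmetric concentrated noise.* The density of $\xi$ is proportional to $\exp(-\frac12\langle x,\Sigma^{-1}x\rangle-V(x))$, where $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is even and convex. This covers $N(0,\Sigma)$ and its restrictions to symmetric convex bodies.

Let $S$ be the support of $\xi$, and let $\sigma^2=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\lambda_i=0$ for $i>d$. Put
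$$\Lambda_K=\lambda_1+\dots+\lambda_K,\qquad R_K^*=\min\Big\{\Delta,\sqrt{\Delta^2/4+\Lambda_K}\Big\}.$$

**Theorem 1 (Optimal radius of agreement).** *Let $d,K\ge1$.*

*(a) Under A1 and A2, any $K$ heads satisfy*
$$\mathbb E\operatorname{dist}^2(y\mu+\xi,F_y)\le\Delta^2/4+\Lambda_{K+1}\quad\text{for both }y,\qquad\text{and}\qquad R\le R_K^*+2\sigma .$$

*(b) If $\xi\sim N(0,\Sigma)$, there are $K$ explicit norms with $R\ge R_K^*-2z\sigma$.*

The optimal norms have nonlinear decision boundaries. Mahalanobis scores $D(v)=\langle v,Hv\rangle$, with $H\succ0$, have linear boundaries and obey a different law.

**Theorem 2 (Mahalanobis metrics).** *Let $\xi\sim N(0,\sigma^2I_d)$, and let $R_K^{\rm Mah}$ be the supremum of $R$ over $K$ Mahalanobis heads. Suppose that $\Delta/\sigma\to\infty$, $d>K$, and $\log K/\log(\Delta^2/\sigma^2)\to\kappa\in[0,\infty]$. Then*
$$\frac{R_K^{\rm Mah}}{\Delta/2}\longrightarrow\begin{cases}1,&\kappa\le1,\\[2pt] 1+\sqrt{1-1/\kappa},&\kappa>1.\end{cases}$$
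*The upper bound holds for every $d$.*

Call a score *coordinate-symmetric* if it is invariant under permutations and sign changes of the coordinates. Such scores see only the profile of magnitudes in a residual. They include the $\ell_p$ and top-$k$ norms, Huber losses and $L_0$ counts.

**Theorem 3 (No dense–sparse dilemma).** *Let $\xi\sim N(0,\sigma^2I_d)$. There is an absolute constant $C$ such that the following hold for every $K$.*

*(a) For every $\mu$, any $K$ convex coordinate-symmetric scores have $R\le\Delta/2+C\sigma\log^{3/2}(2d)$.*

*(b) If the $|\mu_i|$ take at most $q$ values, any $K$ coordinate-symmetric scores, convex or not, have*
$$R\le\sqrt{\Delta^2/4+Cq\sigma^2\log\log(16d)}+\sigma .$$

*In both cases the perturbation does not depend on the scores. In (b) it is computed by sorting.*

**Proof Sketch for Theorems 1–3.** Complete proofs are in Appendices B–D.

(i) *Tying all heads* (Proposition 5). The $K$ odd heads have a common zero set in the hyperplane $\mu^\perp$. A waist inequality puts it within mean squared distance $\Lambda_{K+1}$ of the noise. Reaching the hyperplane costs a further $\Delta^2/4$.

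(ii) *Making ties expensive* (Proposition 6). We give each head a bias that saturates as soon as the input has a component along its own noise direction. The attacker must erase $K-1$ principal components or travel almost to the other prototype.

(iii) *Shrinking a polytope* (Proposition 7). Linear biases do not saturate, so the attacker can shrink them without erasing them. Shrinking all $K$ to a fraction $s$ of their clean range costs energy at most $\sigma^2K^{1-s^2+o(1)}$.

(iv) *Dominating the residual* (Proposition 8). With probability $e^{-O(\log^3 d)}$, the residual from $\xi$ to the wrong prototype is weakly majorized by its residual to the true one. Concentration puts a typical $\xi$ close to such a point.

### 3.3 The KL–$L_0$ Detector

KoALA does not satisfy A1. KL divergence is asymmetric, and the count $D(v)=\#\{i:|v_i|>\tau\|v\|_1/d\}$ is even but discontinuous. Neither feature removes the barrier.

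**Corollary 4.** *Assume A2. Let $M_0$ be any head that is continuous on a neighborhood of $S$, and let $M_1$ be any measurable odd head. Their agreement detector has $R\le\Delta/2+3\sigma$.*

To apply this to KoALA, take the ambient space to be the affine hull of the probability simplex, and assume that the clean supports $\pm\mu+S$ lie in the open simplex. By convexity $S$ does too, and the attack points can be taken arbitrarily close to $S$. The bound then holds for all prototypes and all $\tau$.

Li & Shoukry also limit each coordinate of the perturbation to $3/16$ of its clean value. We do not impose this. Our attack obeys it automatically when all clean coordinates are within a factor $1\pm1/12$ of uniform, since $2/11<3/16$.

## 4. Consequences and Scope

**• Tight clusters remove the benefit.** If fine-tuning makes $\operatorname{tr}\Sigma=o(\Delta^2)$, Theorem 1 gives $R\le(1+o(1))\Delta/2$ for every $K$. The gain from symmetric agreement comes from within-class variation that the attacker must erase.

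**• Opposite biases achieve the full gain.** Let $\theta=1-z\sigma/a>0$. The two asymmetric scores $|v\pm\theta\mu|^2$ give heads proportional to $t\pm\theta a$, and their radius is at least $\Delta-2z\sigma$. This is the classical reject threshold (Chow, 1970). Thus A1 cannot be dropped. Under isotropic noise, one threshold does the work of about $3\Delta^2/(4\sigma^2)$ optimally chosen norms.

**• Scope.** We study $\ell_2$ perturbations of the embedding, as the KoALA guarantee does. With more than two classes, our bounds limit the pairwise guarantee that no perturbation makes all heads prefer a given wrong class to the true one. They do not cover alarms caused by a third class. Except in Theorem 3(b), we prove that attacks exist without claiming an efficient algorithm.

## Impact Statement

This work is theoretical. It identifies when a second metric adds little protection, which may prevent misplaced confidence in agreement-based detectors. The attacks give baselines against which such detectors can be evaluated.

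## References

- Adam & Speciel (2020). Evaluating ensemble robustness against adversarial attacks. arXiv:2005.05750.
- Akopyan & Karasev (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
- Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Bellec (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*.
- Bobkov & Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS*.
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Brascamp & Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chow (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*.
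- Dobriban, Hassani, Hong & Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- Fawzi, Fawzi & Fawzi (2018). Adversarial vulnerability for any classifier. *NeurIPS*.
- Gromov (2003). Isoperimetry of waists and concentration of maps. *GAFA*.
- He, Wei, Chen, Carlini & Song (2017). Adversarial example defense: Ensembles of weak defenses are not strong. *WOOT*.
- Jonas & Evans (2020). Certifying joint adversarial robustness for model ensembles. arXiv:2004.10250.
- Kariyappa & Qureshi (2019). Improving adversarial robustness of ensembles with diversity training. arXiv:1901.09981.
- Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- Li & Shoukry (2025). KoALA: KL–L0 adversarial detector via label agreement. arXiv:2510.12752.
- Marshall, Olkin & Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer.
- Mourtada (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.
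- Rothvoss (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*
- Saralajew, Holdijk & Villmann (2020). Fast adversarial robustness certification of nearest prototype classifiers for arbitrary seminorms. *NeurIPS*.
- Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- Tramèr (2022). Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*.
- Voráček & Hein (2022). Provably adversarially robust nearest prototype classifiers. *ICML*.
- Xu, Evans & Qi (2018). Feature squeezing: Detecting adversarial examples in deep neural networks. *NDSS*.

## A. Standard Facts

Throughout, $G$ is a standard Gaussian vector and $\gamma$ is its law.

**(F1)** Suppose a density has the form in A2, with $V$ convex but not necessarily even. Its covariance is $\preceq\Sigma$, and every 1-Lipschitz $\varphi$ has variance at most $\sigma^2$ (Brascamp & Lieb, 1976). Moreover, $\mathbb P(\varphi\le\mathbb E\varphi-r\sigma)\le e^{-r^2/2}$ for $r\ge0$ (Ledoux, 2001). By Cantelli's inequality, $\mathbb P(\varphi\ge\mathbb E\varphi+\sigma)\le1/2$. Hence, for either $y$,
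$$R\le\big(\mathbb E\operatorname{dist}^2(y\mu+\xi,F_y)\big)^{1/2}+\sigma .\tag{1}$$

**(F2)** If $\gamma(W)\ge e^{-b}$, then $\mathbb P(\operatorname{dist}(G,W)>\sqrt{2b}+r)\le\frac12e^{-r^2/2}$ for $r\ge0$. This follows from Gaussian isoperimetry (Ledoux, 2001).

**(F3)** For a centered Gaussian measure, translating a symmetric convex set does not increase its measure (Anderson, 1955). The measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

**(F4)** A real log-concave random variable satisfies $\mathbb EY^2\le C_0(\mathbb E|Y|)^2$, with $C_0$ absolute (Borell, 1974).

## B. Proof of Theorem 1 and Corollary 4

### B.1 Common zeros of odd functions are close to the noise

**Proposition 5.** *Assume A2. Let $f:\mathbb R^d\to\mathbb R^n$ be continuous and odd, and let $Z=S\cap f^{-1}(0)$. Then $\mathbb E\operatorname{dist}^2(\xi,Z)\le\Lambda_n$.*

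*Proof.* Since $0\in Z$, the case $n\ge d$ follows from (F1). Let $n<d$ and fix an integer $J$. Let $I_0,\dots,I_{N-1}$ list each $(n+1)$-subset of $\{1,\dots,d\}$ exactly $J$ times.

**Step 1: a family of convex partitions.** Choose a unit vector $w_*\in\mathbb R^{I_0}$. For each binary word $\omega$ of length $j<N$, choose a unit vector $w_\omega\in\mathbb R^{I_j}$. These choices form the manifold $\mathcal M=(\mathbb S^n)^q$, where $q=2^N$.

Let $P_\emptyset=\{x:\langle w_*,x\rangle\ge0\}$. Split $P_\omega$ into $P_{\omega0}$ and $P_{\omega1}$, on which $\langle w_\omega,x\rangle$ is respectively above and below its median given $\xi\in P_\omega$. All cells are convex and have positive probability. Let $b_\omega=\mathbb E[\xi\mid\xi\in P_\omega]\in S$. The medians are unique by log-concavity. By induction and dominated convergence, medians and barycenters depend continuously on $w\in\mathcal M$.

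**Step 2: all leaf barycenters can be placed in $Z$.** Let $f_\omega$ be the sum of $f(b_\ell)$ over the words $\ell$ of length $N$ that extend $\omega$. Define
$$\Psi(w)=\big(f_\emptyset,\ (f_{\omega0}-f_{\omega1})_{|\omega|<N}\big)\in(\mathbb R^n)^q .$$
If $\Psi(w)=0$, induction from the root gives $f(b_\ell)=0$ for every leaf $\ell$.

Let $\mathcal G$ be the product of $\{\pm1\}$ and the automorphism group of the binary tree of depth $N$. Its order is $2^q$. It acts on $\mathcal M$ and on $(\mathbb R^n)^q$ by the same rule:

- An automorphism $g$ fixes entry $*$ and moves entry $\omega$ to position $g(\omega)$, negating it if $g$ reverses the children of $\omega$.
- The element $-1$ negates every entry.

Automorphisms only relabel the cells. The element $-1$ reflects all cells through the origin, because the noise is even. Since $f$ is odd, $\Psi$ is equivariant.

The action on $\mathcal M$ is free. An element with sign $-1$ negates $w_*$. Any other nontrivial element fixes a shortest word $\omega$ whose children it reverses, and so negates $w_\omega$.

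Equivariant maps are therefore sections of a vector bundle of rank $nq$ over the closed $nq$-manifold $\mathcal M/\mathcal G$. Consider the equivariant map that deletes the last coordinate of each entry. It has $2^q$ zeros, all transversal, and they form a single orbit. So the bundle has mod 2 Euler number 1, and every continuous section has a zero. Fix a zero of $\Psi$.

**Step 3: the leaves are nearly $n$-dimensional.** Condition on $\xi\in P_\emptyset$. This does not change the law of the even functions $|\xi|$ and $\operatorname{dist}(\xi,Z)$. Let $B_j$ be the barycenter of the level-$j$ cell containing $\xi$, and let $\Gamma$ be the conditional covariance of the leaf containing $\xi$. Since $(B_j)$ is a martingale,
$$\sum_{j<N}\mathbb E|B_{j+1}-B_j|^2\le\operatorname{tr}\Sigma .$$

On a level-$j$ cell $P_\omega$, the variable $Y=\langle w_\omega,\xi\rangle$ is log-concave, and
$$|\langle w_\omega,B_{j+1}-B_j\rangle|=\mathbb E\big[\,|Y-\operatorname{med}Y|\ \big|\ P_\omega\big].$$
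By (F4) and the law of total variance, on this cell
$$C_0|B_{j+1}-B_j|^2\ge\operatorname{Var}(Y\mid P_\omega)\ge\mathbb E\big[\lambda_{\min}(\Gamma_{I_j})\mid P_\omega\big],$$
where $\Gamma_I$ is the principal submatrix on $I$. Summing over levels gives $\mathbb E\sum_I\lambda_{\min}(\Gamma_I)\le C_0\operatorname{tr}\Sigma/J$.

Let the columns of $U$ be the top $n+1$ orthonormal eigenvectors of $\Gamma$, and let $U_I$ consist of the rows of $U$ in $I$. Then $\Gamma\succeq\lambda_{n+1}(\Gamma)UU^\top$, and the singular values of $U_I$ are at most 1. Thus
$$\lambda_{\min}(\Gamma_I)\ge\lambda_{n+1}(\Gamma)\det(U_I)^2 .$$
By Cauchy–Binet, $\sum_I\det(U_I)^2=1$. Hence $\mathbb E\lambda_{n+1}(\Gamma)\le C_0\operatorname{tr}\Sigma/J$.

The leaves are convex, so $\Gamma\preceq\Sigma$ by (F1). Since $B_N\in Z$,
$$\mathbb E\operatorname{dist}^2(\xi,Z)\le\mathbb E|\xi-B_N|^2=\mathbb E\operatorname{tr}\Gamma\le\Lambda_n+dC_0\operatorname{tr}\Sigma/J .$$
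Let $J\to\infty$. ∎

### B.2 Norms whose ties are expensive

Assume $a>z\sigma$, and put $\theta=1-z\sigma/a$ and $\beta=4a/\sigma$. Let $E\subset e^\perp$ be spanned by the top $\min(K,d)-1$ eigenvectors of the compression of $\Sigma$ to $e^\perp$. Write $u_E$ for the projection of $u$ onto $E$.

Let $v_1,\dots,v_K\in E$ list the vertices of a simplex containing the unit ball of $E$, with repetitions if $K>d$. If $E=\{0\}$, take $v_k=0$. Then $\max_k\langle v_k,u\rangle\ge|u_E|$. Define the norms
$$\|te+u\|_k=|t|+\theta\,\big|t+\beta\langle v_k,u\rangle\big|+|u| .$$

**Proposition 6.** *For these norms,*
$$\{t>\theta a\}\subset A_+,\qquad F_+\subset\{t\le-\theta a\}\ \cup\ \{t\le0,\ |u_E|\le\sigma/2\}.$$

*Proof.* Let $[r]$ denote $r$ clipped to $[-a,a]$. Since $|r+a|-|r-a|=2[r]$,
$$M_k(x)=2[t]+2\theta\,\big[t+\beta\langle v_k,u\rangle\big].$$
This is positive when $t>\theta a$.

Now let $x\in F_+$ with $t>-\theta a$, and choose $k$ with $\langle v_k,u\rangle\ge|u_E|$. If $t>0$, then $M_k(x)>0$, so $t\le0$. If $t+\beta|u_E|\ge a$, then $M_k(x)=2[t]+2\theta a>0$. So $\beta|u_E|<a-t<2a$, that is, $|u_E|<\sigma/2$. ∎

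### B.3 Proof of Theorem 1

**(a)** Apply Proposition 5 to $f=(M_1,\dots,M_K,\langle\mu,\cdot\rangle)$. Then $Z\subset F_+\cap F_-\cap\mu^\perp$. If $\zeta$ is a point of $Z$ nearest to $\xi$, then
$$|y\mu+\xi-\zeta|^2=a^2+2y\langle\mu,\xi\rangle+\operatorname{dist}^2(\xi,Z).\tag{2}$$
The expectation is at most $a^2+\Lambda_{K+1}$. By (1), $R\le\sqrt{a^2+\Lambda_K}+2\sigma$. Also $R\le\Delta$.

**(b)** If $a\le z\sigma$, then $R_K^*-2z\sigma\le0$ and there is nothing to prove. Otherwise use the norms of Proposition 6. By symmetry it suffices to treat $y=+1$.

Let $\varphi=\sqrt{(a+\xi_t)^2+|\xi_E|^2}$, a 1-Lipschitz function of $\xi$. Eigenvalue interlacing gives $\mathbb E|\xi_E|^2\ge\Lambda_K-\sigma^2$. By (F1), $(\mathbb E\varphi)^2\ge a^2+\Lambda_K-2\sigma^2$. By (F1) again, with probability at least $1-\alpha$,
$$\xi_t>-z\sigma\qquad\text{and}\qquad\varphi>\sqrt{a^2+\Lambda_K}-(\sqrt2+z)\sigma .$$
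On this event $a+\xi_t>\theta a$, so $\mu+\xi\in A_+$. Its distance to $\{t\le-\theta a\}$ exceeds $2\theta a=\Delta-2z\sigma$. Its distance to $\{t\le0,\ |u_E|\le\sigma/2\}$ is at least $\varphi-\sigma/2$. Since $\sqrt2+\frac12<z$, both distances exceed $R_K^*-2z\sigma$. ∎

### B.4 Proof of Corollary 4

Let $B=\{M_1\le0\}$, so that $-B=\{M_1\ge0\}$. The function $g(x)=\operatorname{dist}(x,B)-\operatorname{dist}(x,-B)$ is continuous and odd. Since $B\cup(-B)=\mathbb R^d$, it vanishes only on $\overline B\cap\overline{-B}$. Apply Proposition 5 to $f=(g,\langle\mu,\cdot\rangle)$.

Let $\zeta\in Z$. If $M_0(\zeta)=0$, then $\zeta\in F_+\cup F_-$. If $M_0(\zeta)<0$, continuity and $\zeta\in\overline B$ give $\zeta\in\overline{F_+}$. Likewise, $M_0(\zeta)>0$ gives $\zeta\in\overline{F_-}$. By (2),
$$\min_y\operatorname{dist}^2(y\mu+\xi,F_y)\le a^2+Y,\qquad Y=2|\langle\mu,\xi\rangle|+\operatorname{dist}^2(\xi,Z).$$
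Here $\mathbb EY\le2a\sigma+2\sigma^2$. By Markov's inequality, the minimum is at most $(a+3\sigma)^2$ with probability at least $2/3$. So one of the classes can be attacked within $a+3\sigma$ with probability at least $1/3>\alpha$. ∎

## C. Proof of Theorem 2

### C.1 The cost of shrinking a polytope

**Proposition 7.** *Fix $\rho\in(0,1)$ and $\eta>0$. Let $w_1,\dots,w_K\in\mathbb R^n$, put $\|x\|=\max_k|\langle w_k,x\rangle|$, and suppose $\mathbb P(\|G\|\le1)\ge1/4$. With probability $1-o(1)$ as $K\to\infty$, uniformly in $n$ and the $w_k$, there is a point $x$ with*
$$\|x\|\le\sqrt{1-\rho}+\eta,\qquad|x-G|\le C_{\rho,\eta}\,K^{\rho/2}\log K .$$

The cube used in Section C.2 shows that the exponent is optimal.

*Proof.* Let $K$ be large. Put $L=\log K$, $\delta=(2\rho L)^{-1/2}$, $m=\lceil K^\rho L\rceil$ and $J=\lceil3/\eta\rceil$. For $T\subset\{1,\dots,K\}$, let $\Pi_T$ be the orthogonal projection onto $\{w_k:k\in T\}^\perp$.

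**Step 1: a small maximum forces low approximate rank.** *If a finite set $\mathcal V$ satisfies $\mathbb P(\max_{w\in\mathcal V}|\langle w,G\rangle|\le b)\ge1/4$, then every vector of $\mathcal V$ is within $b\delta$ of the span of a common subset of at most $m$ of them.*

Pick elements of $\mathcal V$ one at a time, each at distance more than $b\delta$ from the span of the earlier ones, for as long as possible. Given the earlier inner products, each new $\langle w,G\rangle$ is normal with standard deviation more than $b\delta$. It lies in $[-b,b]$ with probability at most
$$\mathbb P(|N(0,1)|\le1/\delta)\le1-cK^{-\rho}/\sqrt L .$$
The product of these bounds is at least $1/4$. So there are $O(K^\rho\sqrt L)$ picks, which is at most $m$.

**Step 2: a nearby point for every small $T$.** Let
$$Q_T=\Big\{x:|\langle\Pi_Tw_k,x\rangle|\le|\Pi_Tw_k|\sqrt{2(1-\rho)L}\ \text{ for all }k\Big\}.$$
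By (F3), $\gamma(Q_T)\ge(1-K^{\rho-1})^K\ge e^{-2K^\rho}$. By (F1) and (F2), except with probability $2e^{-r^2/2}$,
$$\operatorname{dist}(G,Q_T)\le2K^{\rho/2}+r,\qquad|G-\Pi_TG|\le\sqrt{|T|}+r .$$
There are at most $e^{2JmL}$ sets with $|T|\le Jm$. Take $r=3\sqrt{JmL}$ and apply a union bound. Let $g_T$ be the image under $\Pi_T$ of the point of $Q_T$ nearest to $G$. With probability $1-o(1)$, simultaneously for all such $T$ and all $k$,
$$|g_T-G|\le C_{\rho,\eta}K^{\rho/2}L,\qquad|\langle w_k,g_T\rangle|\le|\Pi_Tw_k|\sqrt{2(1-\rho)L}.\tag{3}$$

**Step 3: constraints that are nearly tight have small residuals.** Assume for now that $\mathbb P(\|G\|\le1)=1-o(1)$. Let $G'$ be an independent copy of $G$, and let $\tau$ range over $\{0,1/J,\dots,1-1/J\}$. Each $\tau G+\sqrt{1-\tau^2}\,G'$ is standard Gaussian. By Markov's inequality, with probability $1-o(1)$ the value $g$ of $G$ satisfies (3), $\|g\|\le1$, and
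$$\mathbb P_{G'}\big(\|\tau g+\sqrt{1-\tau^2}\,G'\|\le1\big)\ge3/4\quad\text{for every }\tau .$$

Fix such a $g$, and let $\mathcal V_\tau=\{w\in\{\pm w_1,\dots,\pm w_K\}:\langle w,g\rangle\ge\tau\}$. On the displayed event, $\langle w,G'\rangle\le\sqrt{1-\tau^2}$ for all $w\in\mathcal V_\tau$. Applying this to both $G'$ and $-G'$ gives
$$\mathbb P\Big(\max_{w\in\mathcal V_\tau}|\langle w,G'\rangle|\le\sqrt{1-\tau^2}\Big)\ge1/2 .$$
Apply Step 1 to each $\mathcal V_\tau$, and let $T$ collect the chosen indices. Then $|T|\le Jm$, so (3) applies even though $T$ depends on $g$.

Put $x=(1-\rho)g+\rho g_T$. Given $k$, choose $\tau$ with $\tau\le|\langle w_k,g\rangle|\le\tau+1/J$. Then $|\Pi_Tw_k|\le\delta\sqrt{1-\tau^2}$. By (3) and Cauchy–Schwarz,
$$|\langle w_k,x\rangle|\le(1-\rho)\tau+\sqrt{\rho(1-\rho)}\sqrt{1-\tau^2}+\frac1J\le\sqrt{1-\rho}+\frac1J .$$
Also $|x-g|\le|g_T-g|$, which is bounded by (3).

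**Step 4: removing the extra assumption.** Step 1 with $b=1$ gives a deterministic set $T_0$ with $|T_0|\le m$ and $|\Pi_{T_0}w_k|\le\delta$ for all $k$. Conditioning on $G-\Pi_{T_0}G$ and using (F3) gives $\mathbb P(\|\Pi_{T_0}G\|\le1)\ge1/4$. The function $\|\Pi_{T_0}\,\cdot\|$ is $\delta$-Lipschitz and $\delta\to0$. So (F2) gives $\mathbb P(\|\Pi_{T_0}G\|\le1+1/J)=1-o(1)$.

Apply Steps 2 and 3 to the vectors $\Pi_{T_0}w_k/(1+1/J)$, and replace the resulting point $x$ by $\Pi_{T_0}x$. Then
$$\|\Pi_{T_0}x\|\le(1+1/J)\big(\sqrt{1-\rho}+1/J\big)\le\sqrt{1-\rho}+\eta .$$
The distance to $G$ grows by at most $|G-\Pi_{T_0}G|$, which is at most $2\sqrt m$ with probability $1-o(1)$. ∎

### C.2 Proof of Theorem 2

Scale so that $\sigma=1$. Heads may be repeated, so $R_K^{\rm Mah}$ is nondecreasing in $K$. It lies between $a-z$ and $2a$. It therefore suffices to treat $1<\kappa<\infty$, where $K=a^{2\kappa+o(1)}$, and to prove the upper bound for every $d$.

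A Mahalanobis head is $4\langle H\mu,x\rangle$, a positive multiple of $t-\langle w,u\rangle$ for some $w\perp e$. Every such $w$ arises, from the score $(t-\langle w,u\rangle)^2+|u|^2$.

**Upper bound.** Suppose $R>0$. Then $a+\xi_t>\max_k\langle w_k,\xi_u\rangle$ with probability at least $3/4$, and the same holds with $-\xi_u$ in place of $\xi_u$. Since $\mathbb P(\xi_t>1)<1/4$,
$$\mathbb P\Big(\max_k|\langle w_k,\xi_u\rangle|\le a+1\Big)\ge1/4 .$$
Fix $\rho<1/\kappa$ and $\eta>0$, and put $b=(\sqrt{1-\rho}+\eta)(a+1)$. By Proposition 7, with probability $1-o(1)$ there is $u'\perp e$ with $|u'-\xi_u|=o(a)$ and $\max_k|\langle w_k,u'\rangle|\le b$.

The point $-be+u'$ lies in $F_+$, within $a+|\xi_t|+b+o(a)$ of $\mu+\xi$. Hence $\limsup R_K^{\rm Mah}/a\le1+\sqrt{1-\rho}+\eta$. Let $\rho\uparrow1/\kappa$ and $\eta\downarrow0$.

**Lower bound.** Let $n=\lfloor K/2\rfloor$ and $\ell=\sqrt{2\log n}$. Fix $\eta\in(0,1)$ and $0<s<s'<\sqrt{1-1/\kappa}$. With orthonormal coordinates $u_1,\dots,u_n$ in $e^\perp$, use the $2n$ heads
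$$t\pm(1-\eta)\,a\,u_j/\ell .$$
With probability $1-o(1)$, the following hold:

- $|\xi_t|<\eta a$ and $\max_{j\le n}|\xi_j|\le\ell$, so the clean point is accepted.
- At least $n^{1-s'^2-o(1)}$ of the $|\xi_j|$ exceed $s'\ell$. This number is $\gg a^2$, because $\kappa(1-s'^2)>1$.

Consider any $te+u\in F_+$. If $\max_j|u_j|\le s\ell$, the second property makes its distance from $\mu+\xi$ much larger than $a$. Otherwise $t<-(1-\eta)sa$, and the distance exceeds $(1-\eta)(1+s)a$. The other class is symmetric. Let $\eta\downarrow0$ and $s\uparrow\sqrt{1-1/\kappa}$. ∎

## D. Proof of Theorem 3

Scale so that $\sigma=1$. After a signed permutation of the coordinates, assume $\mu_1\ge\dots\ge\mu_d\ge0$.

### D.1 Domination of residuals is not too rare

Let $W$ be the set of $x$ such that
$$\sum_i(|x_i+\mu_i|-\tau)_+\le\sum_i(|x_i-\mu_i|-\tau)_+\qquad\text{for all }\tau\ge0.\tag{4}$$

**Proposition 8.** $\gamma(W)\ge\exp(-C\log^3(2d))$.

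*Proof.* Write $x_i=s_im_i$, with $s_i=\pm1$ and $m_i\ge0$. The $i$-th term on the left of (4) minus the $i$-th term on the right equals
$$s_i\min\big\{2\min(m_i,\mu_i),\ (m_i+\mu_i-\tau)_+\big\}.$$
The difference between the two sides is therefore $\int_0^\infty\sum_{i\in Q(\tau,h)}s_i\,dh$, where
$$Q(\tau,h)=\{i:\ 2\min(m_i,\mu_i)>h,\ \ m_i+\mu_i>\tau+h\}.$$
So $x\in W$ whenever $\sum_{i\in Q}s_i\le0$ for all these sets $Q$. For fixed magnitudes, at most $d^2$ distinct nonempty sets occur.

Let $r_i=\#\{j\le i:m_j\ge m_i\}$. If $i\in Q$, every index counted by $r_i$ also lies in $Q$, so $r_i\le|Q|$.

Define a law $\nu$ as follows. The magnitudes are those of $G$. Given the magnitudes, the signs are independent with means $-p_i$, where
$$p_i=\min(1,B/\sqrt{r_i}),\qquad B^2=2\log(2d^2).$$
If $|Q|\le B^2$, every sign in $Q$ is $-1$. Otherwise $\sum_{i\in Q}s_i$ has conditional mean at most $-B\sqrt{|Q|}$. By Hoeffding's inequality, it is positive with probability at most $e^{-B^2/2}=1/(2d^2)$. Hence $\nu(W)\ge1/2$.

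A sign with mean $-p$ has relative entropy at most $p^2$ with respect to a uniform sign. Each $r_i$ is uniform on $\{1,\dots,i\}$. Thus
$$\mathrm{KL}(\nu\|\gamma)\le B^2\sum_{i=1}^d\mathbb E\frac1{r_i}\le B^2(1+\log d)^2 .$$
By data processing, $\nu(W)\log(1/\gamma(W))\le\mathrm{KL}(\nu\|\gamma)+\log2$, which gives the claim. ∎

### D.2 Proof of Theorem 3

**(a)** Condition (4) says that the magnitudes of $x+\mu$ are weakly majorized by those of $x-\mu$. Equivalently, $x+\mu$ is a convex combination of signed permutations of $x-\mu$ (Marshall et al., 2011). Hence $D(x+\mu)\le D(x-\mu)$ for every convex coordinate-symmetric $D$, and $W\subset F_+$.

By Proposition 8 and (F2), $\operatorname{dist}(\xi,W)\le C\log^{3/2}(2d)$ with probability at least $1/2>\alpha$. Finally, $\operatorname{dist}(\mu+\xi,W)\le a+\operatorname{dist}(\xi,W)$.

**(b)** Group the coordinates into at most $q$ blocks on which $\mu_i$ is constant. In a block of size $n$, sort the noise as $\xi_{(1)}\le\dots\le\xi_{(n)}$, and replace $\xi_{(j)}$ by $\frac12(\xi_{(j)}-\xi_{(n+1-j)})$. Call the resulting vector $\zeta$.

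In each block, the multiset of entries of $\zeta$ is invariant under negation. So $\zeta\perp\mu$, and $\zeta+\mu$ is a signed permutation of $\zeta-\mu$. Every coordinate-symmetric head therefore vanishes at $\zeta$, and $\zeta\in F_+$.

The sums $\xi_{(j)}+\xi_{(n+1-j)}$ have mean zero. So a block contributes at most $\sum_j\operatorname{Var}\xi_{(j)}$ to $\mathbb E|\xi-\zeta|^2$. For standard Gaussian samples, $\sum_j\operatorname{Var}\xi_{(j)}\le C\log\log(16n)$ (Bobkov & Ledoux, 2019). Hence
$$\mathbb E|\mu+\xi-\zeta|^2=a^2+\mathbb E|\xi-\zeta|^2\le a^2+Cq\log\log(16d),$$
and (1) completes the proof. ∎
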